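\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\Pn}{\mathbb P_n}

\title{\bf Deep Regression with Interval-Censored Failure Time Data When the Transformation Function Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the deep partially linear transformation model with interval-censored data, the available convergence rate is $\alpha_n\log^2n+n^{-\xi\nu}$. Here $\alpha_n$ is the regression rate for the nonlinear covariate effect, and the second term comes from estimating a smooth baseline hazard. The transformation function must be specified correctly. We show that the covariate effects can be estimated at the rate $\alpha_n$ when the transformation function and the cumulative baseline hazard are both unknown and are only assumed to be monotone. Neither has to be continuous, and the examination times may depend on the covariates. The scale is fixed by one continuous covariate with a nonzero coefficient, which is not needed if the transformation function is known and smooth. The estimator ranks subjects within about $\sqrt n$ blocks of neighboring examination times. It satisfies a finite-sample oracle inequality over arbitrary bounded function classes, and with ReLU or SeLU networks it adapts to the unknown composition structure. For a smooth baseline we also obtain the optimal joint rate, again without knowing the transformation function. Lower bounds show that both rates are exact up to constants.
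\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) estimate a composition of low-dimensional smooth functions at a rate $\alpha_n$, up to logarithms, that is determined by the components and not by the number of inputs \citep{bauer,sh}. \citet{zhong} carried this property over to the partially linear Cox model with right-censored data. There the partial likelihood eliminates the baseline hazard, and the network converges at the rate $\alpha_n\log^2n$.

No such partial likelihood is available under interval censoring, so the baseline is usually estimated together with the covariate effect. This is the approach of \citet{wu} and \citet{du} for proportional hazards, and of \citet{yin} for right-censored transformation models. For interval-censored data and a prespecified transformation function $G$, Theorem 2 of \citet{yuan} states that the sieve maximum likelihood estimator of $\theta=(\beta,\Lambda,\phi)$ satisfies
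\begin{equation}\label{old}
d(\hat\theta,\theta_0)=O_p(\alpha_n\log^2n+n^{-\xi\nu}),\qquad 1/(2\xi+1)<\nu<1/(2\xi).
\end{equation}
The cumulative baseline hazard $\Lambda_0$ is assumed to have a Lipschitz derivative of order $\xi\ge1$, and the spline has $O(n^\nu)$ knots.

The bound \eqref{old} leaves two questions. The first is whether a rough baseline has to slow down the estimation of $\phi_0$. The same coupling of rates appears for current status data in \citet{ma} and \citet{cheng}, and the network estimator of \citet{wuzhou} needs joint smoothness in time and covariates. The second is whether $G$ has to be known. It seldom is, and \citet{yuan} select it from the data in their application. \citet{lu} describe an unknown link as a difficult problem for interval-censored data even with linear covariate effects. \citet{hm} allow an unknown link in additive regression, but require it to be smooth.

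Rank methods avoid estimating a monotone link \citep{han,cs}. They have been studied for current status data with a linear index \citep{abr}, in increasing dimension \citep{fan}, and with neural networks \citep{wang,li}. \citet{as} use weighted rank comparisons to remove a nonparametric component from a partially linear index. The closest rank result is that of \citet{bm}. They maximize the criterion of \citet{cs} over a linear sieve, within cells of a discrete control variable, and propose kernel weights for a continuous control. Their $L_2$ rate assumes a quadratic approximation of the population criterion and contains a measure of ill-posedness. We take from these papers the rank criterion and the idea of comparing only subjects with similar values of a nuisance variable, which for us is the examination time.

The present paper answers both questions in the negative. Our main result is an oracle inequality for $(\beta_0,\phi_0)$ that contains no approximation or complexity term for $G$ or $\Lambda_0$. It holds for every strictly increasing $G$ and every nondecreasing $\Lambda_0$ that is positive and finite on the examination window. Two facts drive the proof. The rank criterion has quadratic curvature in $L_2$ by monotonicity alone. Also by monotonicity, the errors made by ignoring time within the blocks telescope. We deduce the rate $\alpha_n$ for the covariate effects and the optimal rate in the distance $d$, and we prove matching lower bounds. The removal of the factor $\log^2n$ rests on the approximation theorem of \citet{nagler}, who also anticipated its use for compositions. The oracle inequality does not depend on that theorem.

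\section{Methods}

\subsection{Model, Data Structure and Objective Functions}

Let $T$ be the failure time and $Z=(X,W)$ the covariates, with $X\in\mathbb R^p$ and $W\in\mathbb R^d$. The partially linear transformation model specifies the conditional survival function
$\exp(-G[\Lambda_0(t)\exp\{\beta_0^\top X+\phi_0(W)\}])$, where $E\phi_0(W)=0$. Equivalently,
\begin{equation}\label{model}
P(T\le t\mid Z)=F_0\{H_0(t)+g_0(Z)\},
\end{equation}
where $F_0(u)=1-\exp\{-G(e^u)\}$, $H_0=\log\Lambda_0$ and $g_0(Z)=\beta_0^\top X+\phi_0(W)$. An unknown $G$ absorbs any increasing affine change of $H_0+g_0$. In that case we suppose that the first coefficient $\beta_{01}$ is nonzero and fix the scale by $|\beta_{01}|=1$. Its sign is estimated.

Each subject has a schedule of examinations that is independent of $T$ given $Z$, and we see the interval $(L,R]$ between examinations that contains $T$. Let $U$ be one recorded examination time, chosen by a rule that does not use $T$. It may be the first examination, or one drawn at random from the schedule. Then $\Delta=1\{T\le U\}=1\{R\le U\}$ is observed. We work with $n\ge9$ independent copies $(U_i,\Delta_i,Z_i)$.

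Put $m=\lceil\sqrt n\rceil$ and $J=\lfloor n/m\rfloor$, so that $n/2\le Jm\le n$. Sort the subjects by $U_i$, breaking ties by label, and divide the first $Jm$ of them into consecutive blocks $I_1,\ldots,I_J$ of size $m$. When $G$ is unknown we use the \emph{rank criterion}
\begin{equation}\label{rank}
M(g)=\sum_{l=1}^J\sum_{i\in I_l}\Delta_ir_i(g),\qquad
r_i(g)=\frac1{2(m-1)}\sum_{j\in I_l}\sgn\{g(Z_i)-g(Z_j)\}\quad(i\in I_l).
\end{equation}
Thus $r_i(g)$ is the centered and scaled rank of subject $i$ within its block.

When $G$ is known and smooth, let $\Gamma$ equal $F_0$ on $[-3B,3B]$ and follow its tangent lines outside that interval, where $B$ is the bound in Condition (C1) below. With $\Phi'=\Gamma$, we use the \emph{profile criterion}
\begin{equation}\label{prof}
M(g)=\sum_{l=1}^J\max_{\vartheta\in\mathbb R}\sum_{i\in I_l}\big[\Delta_i\{\vartheta+g(Z_i)\}-\Phi\{\vartheta+g(Z_i)\}\big].
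\end{equation}
Up to sign, this is the matching loss of \citet{auer} with one intercept per block. Taking as many blocks as subjects per block is a familiar balance in incidental parameter problems \citep{llw}.

\subsection{Deep Neural Network}

The activation $\sigma$ is either the ReLU, $\sigma(x)=x_+$, or the SeLU used by \citet{yuan}. The latter equals $c_1x$ for $x>0$ and $c_1c_2(e^x-1)$ for $x\le0$, with $c_1\approx1.05$ and $c_2\approx1.67$. For $1\le q\le n$ and $d\le h\le n$, let $\F_{q,h}$ consist of the networks on $[0,1]^d$ with $q$ hidden layers of at most $h$ units, with all weights and shifts in $[-n^q,n^q]$, and with output truncated to $[-B,B]$. We give this class the complexity
\begin{equation}\label{pen}
\Pi_{q,h}=64q^3h^2\log n .
\end{equation}

More generally, we allow any countable family of classes $\F_k$ of measurable functions bounded by $B$, with complexities $\Pi_k$ such that
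\begin{equation}\label{kraft}
\sum_k\mathcal N(\F_k)e^{-\Pi_k}\le1 .
\end{equation}
Here $\mathcal N(\F)$ is the smallest size of a subset of $\F$ that is a $1/n$-net in the supremum norm. Penalties of this type go back to \citet{bc}. Lemma \ref{net} shows that \eqref{pen} satisfies \eqref{kraft}.

\subsection{Parameter Estimation}

Let $\mathcal D=\{\beta:\|\beta\|_1\le B\}$, with the further restriction $|\beta_1|=1$ for the rank criterion. Let $(\hat k,\hat\beta,\tilde\phi)$ be any measurable choice that maximizes
\begin{equation}\label{est}
M(\beta^\top x+\phi)-A\Pi_k\quad\text{over } k,\ \beta\in\mathcal D,\ \phi\in\F_k
\end{equation}
to within a nonrandom tolerance $\tau\ge0$. Set $\hat\phi=\tilde\phi-\Pn\tilde\phi$, where $\Pn$ is the sample average. If the family has a single class, the constant $A$ plays no role.

If the baseline is also of interest and $H_0$ has smoothness $\zeta$, we use a \emph{joint estimator}. Put $\epsilon_n=n^{-\zeta/(2\zeta+1)}$. Among the nondecreasing functions bounded by $B$ in the H\"older ball of Condition (C6), let $\mathcal H_n$ be a smallest $\epsilon_n$-net in the supremum norm. In \eqref{est}, replace the index by $\eta=H(t)+\beta^\top x+\phi(w)$ and maximize over $H\in\mathcal H_n$ as well. For unknown $G$, take $M(\eta)$ to be \eqref{rank} with all $n$ subjects in one block. For known $G$, take $M(\eta)=\sum_i[\Delta_i\eta(U_i,Z_i)-\Phi\{\eta(U_i,Z_i)\}]$. From the solution $(\check\beta,\tilde H,\tilde\phi)$, define $\check\theta=(\check\beta,\check\Lambda,\check\phi)$ by
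\[
\check\phi=\tilde\phi-\Pn\tilde\phi,\qquad
\log\check\Lambda=\begin{cases}\tilde H-\Pn\tilde H,&G\text{ unknown},\\ \tilde H+\Pn\tilde\phi,&G\text{ known}.\end{cases}
\]

\section{Asymptotic Properties}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L_2}$ for the $L_2$ norm under the law of $W$ or of $U$. The distance in \eqref{old} is given by
\[
d^2(\theta,\theta_0)=\|\beta-\beta_0\|^2+\|\Lambda-\Lambda_0\|_{L_2}^2+\|\phi-\phi_0\|_{L_2}^2 .
\]
The H\"older ball of smoothness $\zeta>0$ and radius $S$ on a box consists of the functions whose partial derivatives of orders $0,\ldots,\lceil\zeta\rceil-1$ are bounded by $S$, those of the highest order being H\"older continuous with exponent $\zeta-\lceil\zeta\rceil+1$ and constant $S$ for the maximum norm.

Let $\Psi$ be the class of compositions $\varphi_{\tilde k}\circ\cdots\circ\varphi_1$ of the following form. The map $\varphi_i$ is defined on $[0,1]^{\bar d_i}$, with $\bar d_1=d$. It takes values in $[0,1]^{\bar d_{i+1}}$ for $i<\tilde k$, and in $\mathbb R$ for $i=\tilde k$. Each of its coordinates depends on at most $\tilde d_i$ variables and lies in the H\"older ball of smoothness $\xi_i$ and radius $S$. This is the class of \citet{sh} and \citet{yuan}, with the boxes rescaled to unit cubes. Put
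\[
\tilde\xi_i=\xi_i\prod_{j>i}(\xi_j\wedge1),\qquad \gamma=\min_i\tilde\xi_i/\tilde d_i,\qquad \alpha_n=n^{-\gamma/(2\gamma+1)} .
\]

Call a random variable $Y$ \emph{$(\delta,\kappa)$-connected} if it lies almost surely in an interval all of whose points $y$ satisfy $P(|Y-y|\le\delta)\ge1/\kappa$. Write $V=(X_2,\ldots,X_p,W)$ and $g_0(Z)=\beta_{01}X_1+\psi_0(V)$. The conditions involve constants $B,\kappa\ge1$.

\begin{itemize}
\item[\bf(C1)] $Z\in[0,1]^{p+d}$, $U\in[a,b]$, $\|\beta_0\|_1\le B$ and $\|\phi_0\|_\infty\le B$. On $[a,b]$, $H_0$ is nondecreasing and $|H_0|\le B$.
\item[\bf(C2)] There is a probability measure $\mu$ with $\kappa^{-1}\mu\le P(Z\in\cdot\mid U)\le\kappa\mu$ almost surely. The eigenvalues of $E_\mu\operatorname{Cov}_\mu(X\mid W)$ are at least $1/\kappa$.
\item[\bf(C3)] (Unknown $G$.) $|\beta_{01}|=1$. Under $\mu$, $X_1$ is uniform on $[0,1]$ and independent of $V$, and $\psi_0(V)$ is $(1/8,\kappa)$-connected. The function $F_0$ is nondecreasing and increases by at least $1/\kappa$ over every subinterval of $[-3B,3B]$ of length $1/12$.
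\item[\bf(C4)] (Known $G$.) On $[-3B,3B]$, $F_0'$ exists, takes values in $[1/\kappa,\kappa]$ and is $\kappa$-Lipschitz.
\item[\bf(C5)] $\phi_0\in\Psi$.
\item[\bf(C6)] $H_0$ lies in the H\"older ball of smoothness $\zeta$ and radius $S$ on $[a,b]$. If $G$ is unknown, $H_0(U)$ is $(1/8,\kappa)$-connected and its location is fixed by $EH_0(U)=0$.
\end{itemize}

Conditions (C3) and (C4) are alternatives. We always pair (C3) with the rank criterion and (C4) with the criteria for known $G$. The measure $\mu$ serves only as a reference, so the actual covariates and $U$ may be dependent. For example, suppose that $(U,Z)$ has a density between two positive constants on $[a,b]\times[0,1]^{p+d}$ and that $\phi_0$ is continuous. Then (C2) and the requirements on $\mu$ in (C3) hold with $\mu$ uniform. No smoothness of the density is used, and $U$ and $V$ may also be discrete.

The overlap in (C2) is not among the conditions listed by \citet{yuan}. Some such condition is needed, since $H_0(U)$ and $\phi_0(W)$ cannot in general be separated when $U$ is a function of $W$. The requirement on $F_0$ in (C3) holds, for some $\kappa$, for \emph{every} strictly increasing $G$. Indeed, each interval in question contains one of finitely many cells of a grid of mesh $1/24$. Condition (C4) covers the family $G(x)=\log(1+rx)/r$, $r\ge0$, where $r=0$ means $G(x)=x$. It allows $X$ to be discrete and $\beta_0$ to vanish. Condition (C6) is used only for estimating $\Lambda_0$. The proofs of the following theorems are in Section S.1.

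\begin{theorem}\label{oracle}
Suppose that (C1), (C2), \eqref{kraft} and either (C3) or (C4) hold. There are constants $A_0$ and $C$, depending only on $(B,\kappa,p)$, such that for $A\ge A_0$, $n\ge9$ and $x\ge1$, with probability at least $1-4e^{-x}$,
\[
\|\hat\beta-\beta_0\|^2+\|\hat\phi-\phi_0\|_{L_2}^2
\le C\left[\inf_k\Big\{\inf_{\phi\in\F_k}\|\phi-\phi_0\|_{L_2}^2+\frac{A\Pi_k}n\Big\}+\frac{\log n+\tau+x}n\right].
\]
\end{theorem}

\begin{theorem}\label{rate}
Suppose that (C1), (C2), (C5) and either (C3) or (C4) hold. Use the ReLU or SeLU classes $\F_{q,h}$ with \eqref{pen}, a fixed $A\ge A_0$ and $\tau\le n\alpha_n^2$. Then, uniformly over all distributions satisfying these conditions,
\[
E\big(\|\hat\beta-\beta_0\|^2+\|\hat\phi-\phi_0\|_{L_2}^2\big)=O(\alpha_n^2).
\]
\end{theorem}

\begin{theorem}\label{joint}
Under the assumptions of Theorem \ref{rate} and (C6), the joint estimator satisfies, again uniformly,
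\[
E\,d^2(\check\theta,\theta_0)=O\big(\alpha_n^2+n^{-2\zeta/(2\zeta+1)}\big).
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $G(x)=\log(1+rx)/r$, $r\ge0$, and $\beta_0=(1,0,\ldots,0)^\top$ be known. Let $Z$ be uniform on the unit cube and independent of the schedule, and let $U$ be uniform on $[a,b]$ with $a>0$. Suppose that $\zeta\ge1$, that $S$ and $B$ are large enough, and that $\kappa$ is large enough given $B$. There is $c>0$ such that the following hold for large $n$. The infima are over all estimators, and the suprema are over parameters satisfying (C1)--(C6).

(i) If $\tilde d_i\le\min(\bar d_1,\ldots,\bar d_i)$ for all $i$, then
$\inf\sup P(\|\hat\phi-\phi_0\|_{L_2}\ge c\alpha_n)\ge1/8$,
even if $\Lambda_0$ is known and every $T_i$ is observed exactly.

(ii) Suppose that the schedule consists of a fixed number of times in $[a,b]$, which have bounded densities and are separated by a fixed positive gap. Then
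$\inf\sup P(\|\hat\Lambda-\Lambda_0\|_{L_2}\ge cn^{-\zeta/(2\zeta+1)})\ge1/8$.
\end{theorem}

Theorems \ref{rate} and \ref{lower}(i) show that interval censoring, an unknown baseline and an unknown transformation together cost only a constant factor in estimating $\phi_0$. The criterion \eqref{est} uses none of the parameters of $\Psi$. When $\gamma>1$, the rate is faster than the cube-root rate associated with a monotone baseline. When $\phi_0$ lies in a class with $\Pi_k=O(\log n)$ and $\tau=O(\log n)$, Theorem \ref{oracle} gives the rate $(\log n/n)^{1/2}$.

The smoothness assumed for \eqref{old} corresponds to $\zeta=\xi+1$. If $\xi\nu<\zeta/(2\zeta+1)$, Theorem \ref{joint} improves both terms of \eqref{old}. The range of $\nu$ in \eqref{old} also permits $\xi\nu>\zeta/(2\zeta+1)$. In that case Theorem \ref{lower}(ii) shows that no estimator satisfies \eqref{old} uniformly once $\alpha_n\log^2n=o(\epsilon_n)$. The reason is that \eqref{old} omits the stochastic error of the spline.

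\section{Discussion and Concluding Remarks}

The arguments give two extensions without further work. First, the proofs of Theorems \ref{oracle} and \ref{rate} for the rank criterion do not use the additive form of \eqref{model}. They apply whenever $P(T\le t\mid Z)=F\{t,g_0(Z)\}$, where $F$ is nondecreasing in both arguments and each $F(t,\cdot)$, $t\in[a,b]$, satisfies the increment condition of Lemma \ref{disc}. This includes the partially linear accelerated failure time model with an unknown, strictly increasing error distribution function. Second, several examinations per subject can be used by averaging the criteria from several rules for choosing $U$, each satisfying (C1) and (C2) with the same $\mu$. The exponential bounds \eqref{mgf} are preserved under averaging, by H\"older's inequality.

Our results concern convergence rates. We do not derive a limit distribution for $\hat\beta$, so the efficiency theorem of \citet{yuan} is not extended to unknown $G$. As with other DNN estimators, the optimization is not convex. The tolerance $\tau$ accounts for an inexact solution, but we do not show that a particular algorithm achieves it, and we report no numerical study. These questions, and a data-driven choice of $A$, remain for future work.

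\section*{Section S.1: Proofs of Theorems 1--4}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Through the proof of Theorem \ref{oracle}, the constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $(B,\kappa,p)$. A \emph{candidate} is a function $g=\beta^\top x+\phi(w)$ with $\beta\in\mathcal D$ and $\|\phi\|_\infty\le B$. For a candidate $g$, write
\[
f=g-g_0,\qquad \rho^2=\rho^2(g)=\Var_\mu f,\qquad u_i=g_0(Z_i),\qquad g_i=g(Z_i),\qquad f_i=f(Z_i).
\]
Let $\chi_{ij}=1\{(g_i-g_j)(u_i-u_j)<0\}$ indicate that $g$ orders subjects $i$ and $j$ incorrectly.

Put $\K(Y)=\log Ee^Y$. By H\"older's inequality, $\K$ is convex. Call $Y\ge0$ \emph{$v$-regular} if
\[
\K(\lambda Y)\le2\lambda EY\quad\text{and}\quad\K(-\lambda Y)\le-\lambda EY/2\qquad(0\le\lambda\le1/v).
\]
Nonnegative constants are $v$-regular, and so are sums of independent $v$-regular variables. The symbol $\av$ denotes an average over ordered tuples of distinct indices, and $\av_l$ denotes this average within the block $I_l$. The first lemma uses the permutation device of \citet{hoef}.

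\begin{lemma}\label{reg}
Let $Z_1,\ldots,Z_m$ be independent, not necessarily with the same law. If $k\le3\le m$ and $0\le\varphi\le v$, then $Y=m\av\varphi(Z_{i_1},\ldots,Z_{i_k})$ is $6v$-regular.
\end{lemma}

\begin{proof}
A permutation $\pi$ of the indices gives $N=\lfloor m/k\rfloor$ disjoint consecutive $k$-tuples. Let $Y_\pi$ be $m/N$ times the sum of $\varphi$ over these tuples. Since $m/N\le6$, $Y_\pi$ is a sum of independent terms in $[0,6v]$. The inequalities $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$ show that it is $6v$-regular. Finally, $Y$ is the average of the $Y_\pi$, and $\K$ is convex.
\end{proof}

\begin{lemma}\label{disc}
Under $\mu$, let $X_1$ be uniform on $[0,1]$ and independent of $V$. Let $g_0=\pm X_1+\psi_0(V)$ and $g=\pm X_1+\psi(V)$ be bounded by $3B$, with any two signs, and let $\psi_0(V)$ be $(1/4,\kappa^2)$-connected. Let $F:\mathbb R\to[0,1]$ be nondecreasing and increase by at least $1/\kappa$ over every interval of length $1/12$ in the range of $g_0$. If $Z_1,Z_2,Z_3$ are independent with law $\mu$, then
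\[
E\chi_{12}\lesssim\rho,\qquad E\chi_{12}\chi_{13}\lesssim\rho^2,\qquad E\{|F(u_1)-F(u_2)|\chi_{12}\}\asymp\rho^2 .
\]
\end{lemma}

\begin{proof}
Given the $V_i$, the $u_i$ are independent and uniform on intervals $\mathcal I_i$ of length one. Let $\Omega$ be the event $|\psi_0(V_1)-\psi_0(V_2)|\le3/4$.

Suppose first that the signs agree. Then $f$ depends only on $V$, and $\chi_{12}=1$ exactly when $u_2-u_1$ lies strictly between $0$ and $\delta=f_1-f_2$. Conditioning on $(Z_1,V_2,V_3)$ gives
\[
E\chi_{12}\le E|f_1-f_2|\le\sqrt2\rho,\qquad E\chi_{12}\chi_{13}\le E|f_1-f_2||f_1-f_3|\le2\rho^2 .
\]
For the third claim, condition on $(V_1,V_2)$ and label the subjects so that $\delta\ge0$. The conditional expectation equals
\begin{equation}\label{dbl}
\int_0^\delta\int1\{u\in\mathcal I_1,\ u+t\in\mathcal I_2\}\{F(u+t)-F(u)\}\,du\,dt .
\end{equation}
Since $\int_{\mathbb R}\{F(u+t)-F(u)\}du\le t$, this is at most $\delta^2/2$, which proves the upper bound. On $\Omega$, the set $\mathcal I_1\cap\mathcal I_2$ contains an interval $[y,y+1/4]$. For $t\le1/12$, the inner integral in \eqref{dbl} is then at least
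\begin{align*}
\int_y^{y+1/4-t}\{F(u+t)-F(u)\}du&=\int_{y+1/4-t}^{y+1/4}F-\int_y^{y+t}F\\
&\ge t\{F(y+1/6)-F(y+1/12)\}\ge t/\kappa .
\end{align*}
Hence \eqref{dbl} is at least $(\delta\wedge1/12)^2/(2\kappa)\gtrsim\delta^2$ on $\Omega$, because $\delta\le12B$.

It remains to show that $\mathcal E=E\{(f_1-f_2)^21_\Omega\}\gtrsim\rho^2$. In the interval given by connectedness, choose $K\lesssim1$ increasing points $y_j$, with consecutive gaps at most $1/4$, so that the sets $\mathcal A_j=\{v:|\psi_0(v)-y_j|\le1/4\}$ cover almost all values of $V$. Each has probability at least $\kappa^{-2}$. Define $\sigma_{jk}\ge0$ by
\[
\sigma_{jk}^2=E\{(f_1-f_2)^2\mid V_1\in\mathcal A_j,\ V_2\in\mathcal A_k\}.
\]
If $|j-k|\le1$, the conditioning event is contained in $\Omega$, so $\sigma_{jk}^2\le\kappa^4\mathcal E$. Minkowski's inequality for three independent variables gives $\sigma_{jk}\le\sigma_{ji}+\sigma_{ik}$. Thus $\sigma_{jk}^2\le K^2\kappa^4\mathcal E$ for all $j,k$, and $2\rho^2\le\sum_{j,k}\sigma_{jk}^2\le K^4\kappa^4\mathcal E$.

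Suppose now that the signs differ. Then $1/3=\Var(2X_1)\le\rho^2\le36B^2$, so the upper bounds are immediate. The function $g+g_0$ depends only on $V$. Given $(V_1,V_2)$, label the subjects so that $g_1+u_1\ge g_2+u_2$. Then $u_2>u_1$ implies $\chi_{12}=1$, and the conditional expectation is at least \eqref{dbl} with $\delta=1/12$. This is bounded below on $\Omega$, and $P(\Omega)\ge\kappa^{-2}$.
\end{proof}

\begin{lemma}\label{dec}
Assume (C1), (C2) and either (C3) or (C4), and condition on $U_1,\ldots,U_n$. For each candidate $g$ there are a random variable $\Xi$ and $C$-regular functions $D_1,\ldots,D_4$ of $Z_1,\ldots,Z_n$ such that, almost surely,
\begin{gather}
-CD_1-D_2+\Xi\le M(g)-M(g_0)\le-D_1+D_2+\Xi,\label{d1}\\
M(g')\le M(g)+D_4\quad\text{whenever }\|g'-g\|_\infty\le2/n,\label{d2}\\
E(e^{\lambda\Xi}\mid Z_1,\ldots,Z_n)\le e^{\lambda^2D_3}\quad(\lambda\in\mathbb R),\label{d3}\\
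ED_1\asymp n\rho^2,\quad ED_2\lesssim\sqrt n\rho,\quad ED_3\lesssim n\rho^2+\sqrt n\rho,\quad ED_4\lesssim1.\label{d4}
\end{gather}
\end{lemma}

\begin{proof}
After conditioning, the blocks are fixed and the subjects are independent. The joint law of any $k\le3$ of the $Z_i$ lies between $\kappa^{-k}\mu^{\otimes k}$ and $\kappa^k\mu^{\otimes k}$. Let $t_l^-$ and $t_l^+$ be the first and last examination times in $I_l$, so that $t_l^+\le t_{l+1}^-$. Given the covariates, $\Delta_i$ has mean $p_i=F_0\{H_0(U_i)+u_i\}$.

\medskip\noindent\emph{Rank criterion.} Put $F_l(u)=F_0\{H_0(t_l^-)+u\}$ and $\omega_l(u)=F_0\{H_0(t_l^+)+u\}-F_l(u)$. By monotonicity in time,
\begin{equation}\label{tel}
0\le p_i-F_l(u_i)\le\omega_l(u_i)\quad(i\in I_l),\qquad\sum_l\omega_l(u)\le1\quad\text{for all }u .
\end{equation}
Almost surely there are no ties among the $g_i$ or among the $u_i$. Hence, for $i\in I_l$,
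\[
s_i:=r_i(g)-r_i(g_0)=-\frac1{m-1}\sum_{j\in I_l}\chi_{ij}\sgn(u_i-u_j).
\]
Define $\Xi=\sum_l\sum_{i\in I_l}(\Delta_i-p_i)s_i$ and
\begin{align*}
D_1&=\sum_l\frac m2\av_l\{|F_l(u_i)-F_l(u_j)|\chi_{ij}\},& D_2&=\sum_lm\av_l\{\omega_l(u_i)\chi_{ij}\},\\
D_3&=\sum_lm\av_l\Big\{\chi_{ij}\chi_{ik}+\frac{\chi_{ij}}{m-1}\Big\},& D_4&=\sum_lm\av_l1\{|g_i-g_j|\le4/n\}.
\end{align*}
These four variables are $12$-regular by Lemma \ref{reg}.

Pairing the terms $(i,j)$ and $(j,i)$ gives $\sum_l\sum_{i\in I_l}F_l(u_i)s_i=-D_1$, since $F_l$ is nondecreasing. By \eqref{tel}, $|\sum_l\sum_{i\in I_l}\{p_i-F_l(u_i)\}s_i|\le D_2$. This proves \eqref{d1}. Passing from $g$ to $g'$ can change $\sgn(g_i-g_j)$ only if $|g_i-g_j|\le4/n$, which proves \eqref{d2}. Expanding the squares gives $\sum s_i^2\le D_3$, so \eqref{d3} follows from Hoeffding's lemma.

Lemma \ref{disc} gives $ED_1\asymp Jm\rho^2$ and $ED_3\lesssim Jm\rho^2+J\rho$. Under $\mu$, $g(Z)$ has a density bounded by one, so $ED_4\le8\kappa^2$. For $D_2$, we pass to the common measure $\mu$ before summing over the blocks. By \eqref{tel},
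\[
ED_2\le\kappa^2mE_\mu\Big\{\chi_{12}\sum_l\omega_l(u_1)\Big\}\le\kappa^2mE_\mu\chi_{12}\lesssim m\rho .
\]
Since $J\asymp m\asymp\sqrt n$, \eqref{d4} follows.

\medskip\noindent\emph{Profile criterion.} On all of $\mathbb R$, $\Gamma'$ is $\kappa$-Lipschitz with values in $[1/\kappa,\kappa]$. Fix a block $I_l$ and the covariates, and let a bar denote the block average. Put
\[
\bar\Gamma(\vartheta)=m^{-1}\sum_{i\in I_l}\Gamma(\vartheta+u_i),\qquad\Gamma_i(y)=\Gamma\{\bar\Gamma^{-1}(y)+u_i\}.
\]
Then $0\le\Gamma_i'\le\kappa^2$, and $\Gamma_i'$ is $C$-Lipschitz. At $g_0$, the best intercept is $\hat\vartheta=\bar\Gamma^{-1}(\bar\Delta)$, and the residuals $e_i=\Delta_i-\Gamma_i(\bar\Delta)$ sum to zero. Let
\[
Y_l=\sum_{i\in I_l}e_i(f_i-\bar f),\qquad\Sigma_l=\sum_{i\in I_l}(f_i-\bar f)^2=\frac{m-1}2\av_l(f_i-f_j)^2 .
\]
By Taylor's theorem, moving from $(\hat\vartheta,g_0)$ to $(\hat\vartheta+t,g)$ changes the inner sum in \eqref{prof} by $Y_l-\frac12\sum_ic_i(f_i+t)^2$, for some $c_i\in[1/\kappa,\kappa]$. Maximizing over $t$ and summing over the blocks gives
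\begin{equation}\label{sand}
\sum_l(Y_l-\kappa\Sigma_l/2)\le M(g)-M(g_0)\le\sum_l\{Y_l-\Sigma_l/(2\kappa)\}.
\end{equation}

Write $E_Z$ for expectation given the covariates, and now put $\omega_l=H_0(t_l^+)-H_0(t_l^-)$, so that $\sum_l\omega_l\le2B$. The number $\bar\Gamma^{-1}(\bar p)$ lies in $[H_0(t_l^-),H_0(t_l^+)]$, so $|p_i-\Gamma_i(\bar p)|\le\kappa\omega_l$. Also $|E_Z\Gamma_i(\bar\Delta)-\Gamma_i(\bar p)|\le CE_Z(\bar\Delta-\bar p)^2\le C/m$. Therefore
\[
\Big|\sum_lE_ZY_l\Big|\le D_2:=C\sum_l(\omega_l+1/m)\,m\av_l|f_i-f_j| .
\]
With $\Xi=\sum_l(Y_l-E_ZY_l)$ and $D_1=\sum_l\Sigma_l/(2\kappa)$, \eqref{sand} gives \eqref{d1}.

Changing one $\Delta_i$ changes $Y_l$ by at most $b_i=|f_i-\bar f|+\kappa^2m^{-1}\sum_{j\in I_l}|f_j-\bar f|$, and $\sum_{i\in I_l}b_i^2\le(1+\kappa^2)^2\Sigma_l$. The bounded differences inequality \citep{mcd}, in the form $E_Ze^{\lambda\Xi}\le\exp(\lambda^2\sum b_i^2/8)$, gives \eqref{d3} with $D_3=CD_1$.

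The residuals at $g$ are bounded by $1+4B\kappa$, because the fitted values in a block average to $\bar\Delta$ and differ by at most $4B\kappa$. The Taylor expansion above, taken at $g$, therefore gives \eqref{d2} with $D_4=2(1+4B\kappa)$. Regularity follows from Lemma \ref{reg}. Finally, $ED_1\asymp J(m-1)\rho^2$ and $ED_2\lesssim(2Bm+J)\rho$, which proves \eqref{d4}.
\end{proof}

\begin{lemma}\label{sel}
Let $\rho(g)$ be a seminorm of $g-g_0$ that is at most the supremum norm. Suppose that the conclusions of Lemma \ref{dec} hold for all members of the classes $\mathcal G_k$. Suppose also that these classes contain $2/n$-nets $\mathcal G_k^\circ$ with $\sum_k|\mathcal G_k^\circ|e^{-\Pi_k}\le N_0$, where $\Pi_k\ge0$ and $N_0\ge1$. Let $(\hat k,\tilde g)$ maximize $M(g)-A\Pi_k$ over $k$ and $g\in\mathcal G_k$ to within $\tau$. There is a constant $A_0$ such that, for $A\ge A_0$, $x\ge1$ and any fixed $g^*\in\mathcal G_{k^*}$, with probability at least $1-2e^{-x}$,
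\[
n\rho^2(\tilde g)+\Pi_{\hat k}\lesssim n\rho^2(g^*)+A\Pi_{k^*}+\log N_0+\tau+x .
\]
\end{lemma}

\begin{proof}
For small $\lambda>0$, \eqref{d3} and regularity give $\K(\pm4\lambda\Xi)\le\K(16\lambda^2D_3)\le32\lambda^2ED_3$. By convexity of $\K$,
\[
\K\{\lambda(-D_1+D_2+\Xi+D_4)\}\le-\tfrac12\lambda ED_1+2\lambda ED_2+8\lambda^2ED_3+2\lambda ED_4 .
\]
Insert \eqref{d4}, fix $\lambda$ as a small enough constant, and use $\sqrt n\rho\le\varepsilon n\rho^2+1/(4\varepsilon)$ with small $\varepsilon$. Treating the lower bound in \eqref{d1} in the same way, we obtain
\begin{equation}\label{mgf}
\begin{aligned}
\K\{\lambda(-D_1+D_2+\Xi+D_4)\}&\le\lambda\{C-cn\rho^2(g)\},\\
\K[\lambda\{M(g_0)-M(g)\}]&\le\lambda C\{1+n\rho^2(g)\}.
\end{aligned}
\end{equation}
By Markov's inequality and a union bound, with probability at least $1-e^{-x}$, for all $k$ and all $g\in\mathcal G_k^\circ$,
\[
-D_1+D_2+\Xi+D_4\le C-cn\rho^2(g)+(\Pi_k+\log N_0+x)/\lambda .
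\]
Apply this to a point $g\in\mathcal G_{\hat k}^\circ$ within $2/n$ of $\tilde g$, for which $\rho^2(g)\ge\rho^2(\tilde g)/2-4/n^2$. By \eqref{d1} and \eqref{d2},
\[
M(\tilde g)-M(g_0)\le C-cn\rho^2(\tilde g)/2+(\Pi_{\hat k}+\log N_0+x)/\lambda .
\]
On the other hand, the definition of $\tilde g$ and the second line of \eqref{mgf} at $g^*$ show that, with probability at least $1-e^{-x}$,
\[
M(\tilde g)-M(g_0)\ge A\Pi_{\hat k}-A\Pi_{k^*}-\tau-C\{1+n\rho^2(g^*)\}-x/\lambda .
\]
The last two displays give the claim with $A_0=1+1/\lambda$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{oracle}.}
Take $\mathcal G_k=\{\beta^\top x+\phi:\beta\in\mathcal D,\phi\in\F_k\}$. The set $\mathcal D$ contains a $1/n$-net for $\|\cdot\|_1$ of size at most $N_0=(1+2Bn)^p$. Apply Lemmas \ref{dec} and \ref{sel} conditionally on the $U_i$, with $g^*=\beta_0^\top x+\phi^*$, where $(k^*,\phi^*)$ attains the infimum in the theorem to within $1/n$. By (C2), the law of $Z$ lies between $\mu/\kappa$ and $\kappa\mu$. Writing $\mathcal R$ for the square bracket in the theorem, we obtain
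\[
\rho^2(\tilde g)+\Pi_{\hat k}/n\lesssim\mathcal R
\]
with probability at least $1-2e^{-x}$.

By (C2), $\rho^2(\tilde g)\ge E_\mu\Var_\mu(\tilde g-g_0\mid W)\ge\|\hat\beta-\beta_0\|^2/\kappa$. Since $X$ is bounded, it follows that
\[
\Var(\tilde\phi-\phi_0)\le\kappa\Var_\mu(\tilde\phi-\phi_0)\lesssim\rho^2(\tilde g),
\]
where the variances are taken over a new observation. Next apply Hoeffding's inequality to the nets of the $\F_k$, and sum the probabilities by \eqref{kraft}. With probability at least $1-2e^{-x}$,
\[
|(\Pn-P)\tilde\phi|\le B\{2(\Pi_{\hat k}+x)/n\}^{1/2}+2/n .
\]
Because $P\phi_0=0$, we have $\|\hat\phi-\phi_0\|_{L_2}^2=\Var(\tilde\phi-\phi_0)+\{(\Pn-P)\tilde\phi\}^2$. This proves the theorem. \hfill$\square$

\medskip
From here on, constants may also depend on $A$, $\zeta$, $a$, $b$ and the parameters of $\Psi$. We use the fixed-depth case of Theorem 3.1 of \citet{nagler}. It states that for $s>0$ and $t\in\mathbb N_+$ there are constants $C_1$ and $C_2$ with the following property. For every integer $N\ge2$, each function in the H\"older ball of smoothness $s$ and radius one on $[0,1]^t$ is uniformly within $C_2(N^2\log N)^{-s/t}$ of a ReLU network with $C_1$ hidden layers, width at most $C_1N$ and parameters in $[-1,1]$.

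\begin{lemma}\label{net}
For either activation, \eqref{pen} satisfies \eqref{kraft}. For all large $n$ there is a pair $(q,h)$ with $\Pi_{q,h}\lesssim n\alpha_n^2$ such that every $\phi_0\in\Psi$ bounded by $B$ is uniformly within $C\alpha_n$ of a member of $\F_{q,h}$.
\end{lemma}

\begin{proof}
Both activations are $2$-Lipschitz and vanish at zero. Put $\Theta=2n^q(h+1)$. By induction, the outputs of layer $j$ are bounded by $\Theta^j$, and they change by at most $j\delta\Theta^j$ when every parameter changes by at most $\delta$ within its range. The network therefore changes by at most $(q+1)\Theta^{q+1}\delta\le n^{6q^2}\delta$. There are at most $4qh^2$ parameters. With $\delta=n^{-7q^2}$, a grid of at most $n^{8q^2}$ values for each of them gives a $1/n$-net. Hence $\log\mathcal N(\F_{q,h})\le\Pi_{q,h}/2$, and \eqref{kraft} follows from $\sum_{q,h}e^{-\Pi_{q,h}/2}\le1$.

Approximate each coordinate of $\varphi_i$ by the cited theorem, with error $O\{(N^2\log N)^{-\xi_i/\tilde d_i}\}$. For $i<\tilde k$, truncate the result to $[0,1]$ by the layer $y\mapsto y_+-(y-1)_+$. Stacking these networks gives a ReLU network with a fixed number $q$ of hidden layers, width $h\asymp N$ and parameters bounded by a constant $C_3\ge1$. Each $\varphi_j$ is H\"older continuous with exponent $\xi_j\wedge1$. Replacing the maps one at a time, starting from the innermost, bounds the total error by
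\[
C\sum_i(N^2\log N)^{-\tilde\xi_i/\tilde d_i}\lesssim(N^2\log N)^{-\gamma}.
\]
Choose $N$ with $N^2\log N\asymp n^{1/(2\gamma+1)}=n\alpha_n^2$. The error is then $O(\alpha_n)$. Since $\log N\asymp\log n$, we also have $\Pi_{q,h}\asymp n\alpha_n^2$ and $h\lesssim\sqrt n$.

For the SeLU, $|\sigma(Kx)/(c_1K)-x_+|\le2/K$ for all $x$. Make this replacement in every unit, with $K=n^q/C_3$. The result is a SeLU network of the same size with parameters bounded by $n^q$. Its output differs from that of the ReLU network by at most $2q(C_3h)^q/K\lesssim n^{-q/2}\le\alpha_n$. In both cases, truncation to $[-B,B]$ does not increase the error.
\end{proof}

\noindent{\bf Proof of Theorem \ref{rate}.}
By Theorem \ref{oracle} and Lemma \ref{net}, the squared error exceeds $C(\alpha_n^2+x/n)$ with probability at most $4e^{-x}$, for every $x\ge1$. Integrating over $x$ gives the result. \hfill$\square$

\medskip
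\noindent{\bf Proof of Theorem \ref{joint}.}
We no longer condition on the $U_i$. Regard $(U,Z)$ as the covariate, $\eta_0=H_0+g_0$ as the true index, and $\mu'=P_U\otimes\mu$ as the reference measure. By (C2), the law of $(U,Z)$ lies between $\mu'/\kappa$ and $\kappa\mu'$. We first verify \eqref{d1}--\eqref{d4}.

For unknown $G$, take $\rho^2(\eta)=\Var_{\mu'}(\eta-\eta_0)$. Under $\mu'$, the variable $H_0(U)+\psi_0(V)$ is a sum of two independent $(1/8,\kappa)$-connected variables, so it is $(1/4,\kappa^2)$-connected. Lemma \ref{disc} therefore applies, with $(U,V)$ in place of $V$ and $F=F_0$. The rank part of the proof of Lemma \ref{dec} then holds with $J=1$, $m=n$, $F_1=F_0$ and $D_2=0$.

For known $G$, take $\rho(\eta)=\|\eta-\eta_0\|_{L_2(\mu')}$ and $f_i=(\eta-\eta_0)(U_i,Z_i)$. Taylor's theorem and Hoeffding's lemma give \eqref{d1}--\eqref{d4} with
\[
\Xi=\sum_i(\Delta_i-p_i)f_i,\qquad D_1=\frac1{2\kappa}\sum_if_i^2,\qquad D_2=0,\qquad D_3=\sum_if_i^2,\qquad D_4=C .
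\]
These variables are regular by Lemma \ref{reg}.

The logarithm of the $\epsilon$-covering number of a univariate H\"older ball is $O(\epsilon^{-1/\zeta})$ \citep[Theorem 2.7.1]{vw}, so $\log|\mathcal H_n|\lesssim n\epsilon_n^2$. Apply Lemma \ref{sel} with $N_0=(1+2Bn)^p|\mathcal H_n|$. For the comparison index use $\beta_0$, the network of Lemma \ref{net} and the member of $\mathcal H_n$ nearest to $H_0$. With probability at least $1-2e^{-x}$, the fitted index $\tilde\eta$ satisfies
\[
\rho^2(\tilde\eta)+\Pi_{\hat k}/n\lesssim\mathcal R':=\alpha_n^2+\epsilon_n^2+x/n .
\]
As $\mu'$ is a product measure, $\rho^2(\tilde\eta)\ge\Var_{P_U}(\tilde H-H_0)+\Var_\mu(\tilde g-g_0)$, where $\tilde g=\check\beta^\top x+\tilde\phi$. The proof of Theorem \ref{oracle} now bounds the squared errors of $\check\beta$ and $\check\phi$ by $C\mathcal R'$, outside a further event of probability $2e^{-x}$.

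For unknown $G$, we have
\[
\|\log\check\Lambda-H_0\|_{L_2}^2=\Var_{P_U}(\tilde H-H_0)+\{(\Pn-P)\tilde H\}^2 .
\]
Hoeffding's inequality over $\mathcal H_n$ bounds the last term by $C\mathcal R'$ with probability at least $1-2e^{-x}$. For known $G$, we have $\log\check\Lambda+\check\beta^\top x+\check\phi=\tilde\eta$, so the triangle inequality in $L_2(\mu')$ gives $\|\log\check\Lambda-H_0\|_{L_2}^2\lesssim\mathcal R'$. In both cases $|\log\check\Lambda|\le2B$, so the same bound holds for $\|\check\Lambda-\Lambda_0\|_{L_2}^2$. Integrating over $x$ completes the proof. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.}
We use Assouad's lemma \citep[Theorem 2.12]{tsy} in the following form. Let sample distributions be indexed by $\omega\in\{0,1\}^K$, and let $|\omega-\omega'|$ be the Hamming distance. If neighboring distributions have Kullback--Leibler divergence at most $1/2$, then every estimator $\hat\omega$ has $\max_\omega E_\omega|\hat\omega-\omega|\ge K/4$. Consequently $\max_\omega P_\omega(|\hat\omega-\omega|\ge K/8)\ge1/8$. Suppose that the squared distance between the targets for $\omega$ and $\omega'$ is at least $\delta|\omega-\omega'|$. Rounding an estimator to the nearest target shows that, for some $\omega$, its squared error is at least $\delta K/32$ with probability at least $1/8$. Put $H_*(t)=\log t-E\log U$.

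(i) The construction follows the proof of Theorem 3 of \citet{sh}. Take $H_0=H_*$. Let $i$ attain the minimum defining $\gamma$, and put $t=\tilde d_i$, $\varrho=\prod_{j>i}(\xi_j\wedge1)$ and $N=\lceil n^{1/(2\tilde\xi_i+t)}\rceil$. Let $\Upsilon\ge0$ be a nonzero smooth function with compact support in $(0,1)^t$. The maps before $\varphi_i$ pass on their first $t$ coordinates. The first coordinate of $\varphi_i$ is
\[
\varepsilon N^{-\xi_i}\sum_{l\in\{0,\ldots,N-1\}^t}\omega_l\Upsilon(Ny-l).
\]
Each later map $\varphi_j$ raises its first coordinate to the power $\xi_j\wedge1$. All other coordinates are zero, and the mean is subtracted in the last map. For small $\varepsilon$ this defines $\phi_\omega\in\Psi$, which equals $\varepsilon^\varrho N^{-\tilde\xi_i}\sum_l\omega_l\Upsilon^\varrho(Ny-l)$ minus its mean, with $y=(w_1,\ldots,w_t)$. Since $\|\phi_\omega\|_\infty\to0$, (C1)--(C6) hold for large $n$, with $\mu$ uniform.

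A variance is at least the average of the variances within the cells, and at most the second moment. Hence
\[
\|\phi_\omega-\phi_{\omega'}\|_{L_2}^2\asymp\varepsilon^{2\varrho}N^{-2\tilde\xi_i-t}|\omega-\omega'| .
\]
The variable $H_*(T)+g_0(Z)$ is independent of $Z$ and has distribution function $F_0$. Its log-density $\ell$ satisfies $|\ell''(u)|=(1+r)e^u/(1+re^u)^2$. This is bounded if $r>0$. If $r=0$, it equals $e^u$, which has mean one under $F_0$. In either case a shift by $v$, $|v|\le1$, has divergence at most $Cv^2$, with $C$ depending on $r$. Neighboring samples thus have divergence at most $Cn\varepsilon^{2\varrho}N^{-2\tilde\xi_i-t}\le1/2$ for small $\varepsilon$. Assouad's lemma with $K=N^t$ gives a squared error of order $N^{-2\tilde\xi_i}\asymp\alpha_n^2$.

(ii) Take $\phi_0=0$ and $N=\lceil n^{1/(2\zeta+1)}\rceil$. Now let $\Upsilon$ be a nonzero smooth function with compact support in $(0,1)$ and integral zero, and put
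\[
H_\omega(t)=H_*(t)+\varepsilon N^{-\zeta}\sum_{l=0}^{N-1}\omega_l\Upsilon\Big(N\frac{t-a}{b-a}-l\Big).
\]
Since $\zeta\ge1$, for small $\varepsilon$ the derivatives $H_\omega'$ lie between two positive constants on $[a,b]$, and (C1)--(C6) hold. Moreover,
\[
\|e^{H_\omega}-e^{H_{\omega'}}\|_{L_2}^2\asymp\varepsilon^2N^{-2\zeta-1}|\omega-\omega'| .
\]
Given $Z$ and the schedule, the observation is multinomial. Its cell probabilities are bounded away from zero, because the examinations are separated. Bounding the divergence by the chi-squared distance shows that it is at most $C\sum(H_\omega-H_{\omega'})^2$, with the sum taken over the examination times. These times have bounded densities, so neighboring samples have divergence at most $Cn\varepsilon^2N^{-2\zeta-1}\le1/2$ for small $\varepsilon$. Assouad's lemma with $K=N$ gives a squared error of order $N^{-2\zeta}\asymp n^{-2\zeta/(2\zeta+1)}$. \hfill$\square$

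\end{document}
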